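\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{A sharp remainder in the entropic Bergstr\"om inequality,\\ and concavity along the heat flow for log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropic Bergstr\"om inequality of Fradelizi, Gavalakis and Rapaport says that the entropy power of the last coordinate of a random vector, conditioned on the other coordinates, is superadditive over independent sums. Assuming only that its three conditional entropies are finite, we strengthen it by a nonnegative remainder term. The new inequality is an identity for every pair of nondegenerate Gaussian vectors, and we determine all its equality cases. Addressing a question of the same authors, we also prove that this conditional entropy power is concave along the heat flow started from any log-concave vector. Without log-concavity, concavity can fail in every dimension $n\ge2$.
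\end{abstract}

\section{Introduction}

Many inequalities for determinants are the Gaussian case of an inequality for entropy. The model example is Minkowski's determinant inequality, which is the Entropy Power Inequality (EPI) for Gaussian vectors; the survey \cite{DCT} contains many others. We are concerned with the following sharpening of Minkowski's inequality.

\begin{theorem}\label{thm:matrix}\cite{Bergstrom}
For a positive definite $n\times n$ matrix $A$, let $A'$ be its upper left $(n-1)\times(n-1)$ block. If $A$ and $B$ are positive definite, then
\[
\frac{\det(A+B)}{\det(A'+B')}\ge\frac{\det A}{\det A'}+\frac{\det B}{\det B'}.
\]
\end{theorem}

For a random vector $X=(X^{n-1},X_n)$ in $\RL^{n-1}\times\RL$, the counterpart of this ratio of determinants is
\[
\B(X):=e^{2h(X_n|X^{n-1})}.
\]
It equals $e^{2h(X)}/e^{2h(X^{n-1})}$ when these entropies are finite, and hence $2\pi e\det A/\det A'$ when $X$ is Gaussian with covariance $A$. Extending an argument given for Gaussians in \cite{DCT}, Fradelizi, Gavalakis and Rapaport obtained the entropic form of Theorem \ref{thm:matrix}.

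\begin{theorem}\label{thm:FGR}\cite[Theorem 6]{FGR}
If $X$ and $Y$ are independent random vectors in $\RL^n$ and the conditional entropies involved exist, then
\begin{equation}\label{eq:FGR}
\B(X+Y)\ge\B(X)+\B(Y).
\end{equation}
\end{theorem}

The loss in Theorem \ref{thm:matrix} is known exactly. Let $\alpha,\beta\in\RL^{n-1}$ be the regression vectors of $A$ and $B$, so that their last columns begin with $A'\alpha$ and $B'\beta$. A standard identity for Schur complements reads
\begin{equation}\label{eq:schur}
\frac{\det(A+B)}{\det(A'+B')}=\frac{\det A}{\det A'}+\frac{\det B}{\det B'}
+\bigl\langle(A'^{-1}+B'^{-1})^{-1}(\alpha-\beta),\alpha-\beta\bigr\rangle .
\end{equation}
The last term can be arbitrarily large while the two preceding ones stay fixed. Thus \eqref{eq:FGR} can be off by any factor, even for Gaussians. Is there a term that plays the same role for arbitrary distributions?

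Our first main result, Theorem \ref{thm:main}, supplies one. Let $\xi$ be the conditional rank of $X_n$ given $X^{n-1}$, expressed on the Gaussian scale, and define $\eta$ from $Y$ in the same way. When the three conditional entropies in \eqref{eq:FGR} are finite, we prove that
\begin{equation}\label{eq:intro}
\B(X+Y)\ge\B(X)+\B(Y)+e^{2h(X_n+Y_n\,|\,X^{n-1}+Y^{n-1},\,\xi,\,\eta)}.
\end{equation}
For Gaussian vectors, \eqref{eq:intro} becomes the identity \eqref{eq:schur}, term by term. We characterize equality in \eqref{eq:intro}, and as a consequence in \eqref{eq:FGR} (Corollary \ref{cor:equality}). In \cite{FGR} equality was studied for a corollary of \eqref{eq:FGR}, the entropic Bonnesen inequality. When the conditional quantiles of $X_n$ and $Y_n$ have separated slopes and the conditioning vectors are regular, Corollary \ref{cor:explicit} bounds the new term from below by Fisher informations.

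The proof of \eqref{eq:FGR} in \cite{FGR} conditions on both $X^{n-1}$ and $Y^{n-1}$, and this step discards the whole last term of \eqref{eq:schur}. We use instead the monotone transport to Gaussian variables, followed by a rotation, from Rioul's proof of the EPI \cite{Rioul}; see also Barthe \cite{Barthe}. In our setting $X_n+Y_n$ has no monotonicity in the conditioning variables, and we get around this with a data processing argument. Other refinements of the unconditional EPI are due to Toscani \cite{Toscani}, for log-concave summands, and to Courtade \cite{Courtade}, when one summand is Gaussian.

A second way to strengthen Theorem \ref{thm:FGR} was proposed in \cite[Remark 9]{FGR}. By scaling, \eqref{eq:FGR} says that the graph of
\begin{equation}\label{eq:map}
[0,1]\ni\lambda\longmapsto\B\bigl(\sqrt\lambda X+\sqrt{1-\lambda}\,Y\bigr)
\end{equation}
lies above the chord joining its endpoints. The question raised there is whether this map is concave for some class of distributions. When $Y$ is Gaussian and $n=1$, the answer is given by Costa's theorem.

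\begin{theorem}\label{thm:costa}\cite{Costa}
If $X$ is a random vector in $\RL^n$ with finite second moments and $Z$ is an independent standard Gaussian vector, then $t\mapsto e^{\frac2nh(X+\sqrt tZ)}$ is concave on $(0,\infty)$.
\end{theorem}

For $n\ge2$ the map \eqref{eq:map} is a quotient, and Theorem \ref{thm:costa} does not control it. Our second main result, Theorem \ref{thm:concave}, shows that \eqref{eq:map} is concave in every dimension when $X$ is log-concave and $Y$ is a nondegenerate Gaussian vector. Neither assumption can be dropped. Proposition \ref{prop:counter} gives a counterexample with $Y$ Gaussian and $X$ not log-concave. Luo's counterexamples \cite{Luo} to a conjecture of Ball, Nayar and Tkocz \cite{BNT} rule out concavity for general log-concave pairs.

As in Villani's proof \cite{Villani} of Theorem \ref{thm:costa}, concavity reduces to an inequality for the Hessian of the logarithm of the density. Log-concavity has been used to control such Hessians in \cite{Toscani}, and in work on the convexity of mutual information and of relative entropy along the heat flow \cite{WJ,KO}. The inequality we need, Theorem \ref{thm:fisher}, compares a density with its marginal. We derive it from the Brascamp--Lieb variance inequality and a majorization of eigenvalues.

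\vspace{0.5cm}

{\bf Notation.} For $X=(X_1,\dots,X_n)$ we put $X^j=(X_1,\dots,X_j)$. Random elements take values in standard Borel spaces, and $P_T$ is the law of $T$. Mutual information is denoted by $I(\cdot\,;\cdot)$ and Fisher information by $I(\cdot)$. The standard Gaussian law on $\RL$ has density $\varphi$, distribution function $\Phi$ and entropy $h_0=\frac12\log(2\pi e)$. A random vector is called log-concave if it has a log-concave density. For symmetric matrices, $\preceq$ is the positive semidefinite order and $\|\cdot\|$ is the Hilbert--Schmidt norm.

\section{Entropy inequalities}\label{sec:entropy}

Let $F$ be a real random variable and $W$ a random element. We say that $h(F|W)$ is \emph{finite} if $F$ has a conditional density $p(\cdot|W)$ and $\log p(F|W)$ is integrable; then $h(F|W)=-\E\log p(F|W)$. In that case, for any further random element $T$,
\begin{equation}\label{eq:hI}
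h(F|W,T)=h(F|W)-I(F;T|W)\in[-\infty,\infty),
\end{equation}
where the left side is read as $-\infty$ if there is no conditional density given $(W,T)$. We write $N(F|W)=e^{2h(F|W)}$, so that $\B(X)=N(X_n|X^{n-1})$.

\begin{definition}[\emph{Normal score}]
Suppose that $F$ has a conditional density given $W$, with conditional distribution function $P(\cdot|w)$. The \emph{normal score} of $F$ given $W$ is $\zeta=\Phi^{-1}(P(F|W))$.
\end{definition}

This is one step of the Knothe--Rosenblatt transform \cite{Knothe,Rosenblatt}. The variable $\zeta$ is standard Gaussian and independent of $W$. Moreover $F=q(W,\zeta)$ a.s., where the \emph{quantile map}
\[
q(w,y)=\inf\{x:P(x|w)\ge\Phi(y)\}
\]
is strictly increasing in $y$. We denote by $q_X$ the quantile map of $X_n$ given $X^{n-1}$.

The following lemma will take the place of the conditional EPI. Nothing is assumed about the way in which $F$ depends on $T$.

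\begin{lemma}\label{lem:split}
Let $\xi$ be a standard Gaussian variable independent of $(W,T)$, and let $F=q(W,T,\xi)$, where $q$ is measurable, real valued and strictly increasing in its last argument. If $h(F|W)$ is finite, then
\begin{equation}\label{eq:split}
N(F|W)\ge N(F|W,T)+N(F|W,\xi).
\end{equation}
Suppose moreover that equality holds and that both terms on the right are positive. Let $\zeta$ be the normal score of $F$ given $W$, and let $b=e^{-I(F;T|W)}$. Then $\zeta-b\xi$ is a.s.\ a function of $(W,T)$.
\end{lemma}

\begin{proof}
In the first three steps there is no $W$, and we study the inequality
\begin{equation}\label{eq:MI}
e^{-2I(F;T)}+e^{-2I(F;\xi)}\le1 .
\end{equation}
It is trivial if one of the mutual informations is infinite, so assume that both are finite. In particular $P_{F,\xi}\ll P_F\otimes P_\xi$. Put
\[
G(x,y)=\PP\bigl(q(T,y)\le x\bigr).
\]
This is the distribution function of $F$ given $\xi=y$, and it is nonincreasing in $y$. Since $q(t,\cdot)$ is injective, $F$ has no atoms. By absolute continuity, $G(\cdot,y)$ is then continuous for a.e.\ $y$. Hence
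\[
\gamma:=\Phi^{-1}\bigl(G(F,\xi)\bigr)
\]
is a standard Gaussian variable independent of $\xi$.

\medskip
\emph{Step 1: $I(F;\gamma)\le I(F;T)$.} Let $\rho(x,t)=\sup\{y:q(t,y)\le x\}\in[-\infty,\infty]$. By strict monotonicity, $\rho(F,T)=\xi$. For $y\in[-\infty,\infty]$ set
\[
G^-(x,y)=\PP\bigl(\rho(x,T)>y\bigr),\qquad G^+(x,y)=\PP\bigl(\rho(x,T)\ge y\bigr).
\]
Then $G^-\le G\le G^+$ for real $y$. For each $x$, the functions $G^-(x,\cdot)$ and $G^+(x,\cdot)$ differ on a countable set. So $\{G^-\ne G^+\}$ is null for $P_F\otimes P_\xi$, and therefore for $P_{F,\xi}$.

Let $\theta$ be uniform on $(0,1)$ and independent of $(T,\xi)$, and define
\[
K(x,t,s)=(1-s)\,G^-\bigl(x,\rho(x,t)\bigr)+s\,G^+\bigl(x,\rho(x,t)\bigr).
\]
We have just seen that $K(F,T,\theta)=\Phi(\gamma)$ a.s. On the other hand, for each fixed $x$, the variable $K(x,T,\theta)$ is the randomized rank of $-\rho(x,T)$, and so is uniform on $(0,1)$ by \eqref{eq:rank}. Thus the map $(x,t,s)\mapsto(x,K(x,t,s))$ sends $P_{F,T}\otimes P_\theta$ to $P_{F,\Phi(\gamma)}$, and it sends $P_F\otimes P_T\otimes P_\theta$ to $P_F\otimes P_{\Phi(\gamma)}$. The data processing inequality for relative entropy gives the claim.

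\medskip
\emph{Step 2: proof of \eqref{eq:MI}.} The entropies $h(\xi|F)=h_0-I(F;\xi)$ and $h(\gamma|F)=h_0-I(F;\gamma)$ are finite. Given $F=x$, we have $-\gamma=\psi_x(\xi)$, where $\psi_x(y)=-\Phi^{-1}(G(x,y))$ is nondecreasing. By the change of variables formula \eqref{eq:cov}, $\log\psi_F'(\xi)$ is integrable and
\[
\E\log\psi_F'(\xi)=h(\gamma|F)-h(\xi|F).
\]
Let $a,b>0$ with $a^2+b^2=1$. The map $y\mapsto ay+b\psi_x(y)$ has a Lipschitz inverse, so $a\xi-b\gamma$ has a conditional density given $F$. Using \eqref{eq:cov} again, then the convexity of $z\mapsto\log(a+be^z)$, and then Step 1, we get
\begin{align}
h_0=h(a\xi-b\gamma)&\ge h(a\xi-b\gamma|F)\label{eq:indep}\\
&=h(\xi|F)+\E\log\bigl(a+b\psi_F'(\xi)\bigr)\nonumber\\
&\ge\log\bigl(ae^{h(\xi|F)}+be^{h(\gamma|F)}\bigr)\nonumber\\
&\ge h_0+\log\bigl(ae^{-I(F;\xi)}+be^{-I(F;T)}\bigr).\nonumber
\end{align}
(The middle inequality is a one-dimensional instance of displacement convexity \cite{McCann}.) Taking $(a,b)$ proportional to $(e^{-I(F;\xi)},e^{-I(F;T)})$ yields \eqref{eq:MI}.

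\medskip
\emph{Step 3: equality in \eqref{eq:MI}.} In this case the above choice is $b=e^{-I(F;T)}$, and \eqref{eq:indep} is an equality. So $F$ is independent of $\zeta_1:=a\xi-b\gamma$. Put $\zeta_0=b\xi+a\gamma$, a standard Gaussian variable that is also independent of $\zeta_1$. Almost surely
\[
F=\inf\{x:G(x,\xi)\ge\Phi(\gamma)\},
\]
and the right side is nondecreasing in both $\xi=b\zeta_0+a\zeta_1$ and $\gamma=a\zeta_0-b\zeta_1$. Given $\zeta_1$, the normal score $\zeta$ of $F$ is therefore a nondecreasing function of $\zeta_0$, and both variables are standard Gaussian. This forces $\zeta=\zeta_0$ a.s., and in particular $\E[\xi\zeta]=b$.

Now write $\zeta=\chi_T(\xi)$, where $\chi_t$ is nondecreasing, and square integrable against $\varphi$ for $P_T$-a.e.\ $t$. The variables $F$ and $\zeta$ determine each other, so $h(\zeta|T)=h_0+\log b$. By \eqref{eq:cov}, Jensen's inequality and integration by parts,
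\[
b=e^{\E\log\chi_T'(\xi)}\le\E\chi_T'(\xi)\le\E\int\varphi\,d\chi_T=\E[\xi\zeta]=b .
\]
Hence the measure $d\chi_T$ has no singular part, and $\chi_T'=b$ almost everywhere. That is, $\zeta-b\xi$ is a function of $T$.

\medskip
\emph{Step 4: conditioning.} Given $W=w$, the variable $\xi$ is still standard Gaussian and independent of $T$, so \eqref{eq:MI} holds for the conditional law. Averaging in $w$ and using Jensen's inequality gives
\[
e^{-2I(F;T|W)}+e^{-2I(F;\xi|W)}\le1,
\]
which is \eqref{eq:split} by \eqref{eq:hI}. Suppose that equality holds with both terms positive. Then for a.e.\ $w$ there is equality in \eqref{eq:MI} with finite mutual informations. Also $I(F;T|W=w)$ does not depend on $w$, by strict convexity of the exponential. Step 3 completes the proof.
\end{proof}

We say that $X$ has a \emph{Gaussian residual} if $X_n=m_X(X^{n-1})+\sigma_X\xi$ for a measurable function $m_X$, a constant $\sigma_X>0$ and a standard Gaussian variable $\xi$ independent of $X^{n-1}$. Equivalently, $q_X(u,y)=m_X(u)+\sigma_Xy$ for almost every value $u$ of $X^{n-1}$.

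\begin{theorem}[Entropic Bergstr\"om inequality with remainder]\label{thm:main}
Let $X$ and $Y$ be independent random vectors in $\RL^n$ such that $h(X_n|X^{n-1})$, $h(Y_n|Y^{n-1})$ and $h(X_n+Y_n|X^{n-1}+Y^{n-1})$ are finite. Let $\xi$ be the normal score of $X_n$ given $X^{n-1}$, let $\eta$ be that of $Y_n$ given $Y^{n-1}$, and put
\[
R(X,Y)=N\bigl(X_n+Y_n\,\big|\,X^{n-1}+Y^{n-1},\xi,\eta\bigr)\ge0 .
\]
Then
\begin{equation}\label{eq:main}
\B(X+Y)\ge\B(X)+\B(Y)+R(X,Y).
\end{equation}
Equality holds if and only if each of $X$, $Y$ and $X+Y$ has a Gaussian residual. In particular, it holds for all nondegenerate Gaussian $X$ and $Y$.
\end{theorem}

\begin{proof}
Write $U=X^{n-1}$, $V=Y^{n-1}$, $W=U+V$ and $F=X_n+Y_n$. The variables $U,V,\xi,\eta$ are independent, and
\[
F=q_X(U,\xi)+q_Y(W-U,\eta)
\]
is strictly increasing in $\xi$ and in $\eta$. The triple $(W,U,\eta)$ determines $Y_n$, and given this triple $X_n$ has the same law as given $U$. By this fact and its mirror image,
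\[
N(F|W,U,\eta)=\B(X),\qquad N(F|W,U,\xi)=\B(Y).
\]
In particular $h(F|W,\xi)$ is finite, since it lies between $h(F|W,U,\xi)$ and $h(F|W)$. Lemma \ref{lem:split} with $T=(U,\eta)$ gives
\begin{equation}\label{eq:first}
\B(X+Y)=N(F|W)\ge\B(X)+N(F|W,\xi).
\end{equation}
The same lemma, with $(W,\xi)$, $U$, $\eta$ in the roles of $W$, $T$, $\xi$, gives
\[
N(F|W,\xi)\ge\B(Y)+N(F|W,\xi,\eta).
\]
This proves \eqref{eq:main}.

Suppose that equality holds, and let $\zeta$ be the normal score of $F$ given $W$. Then \eqref{eq:first} is an equality with positive terms. By the lemma, $\zeta-b\xi$ is a function of $(U,V,\eta)$ for some constant $b>0$. Exchanging $X$ and $Y$, we see that $\zeta-b'\eta$ is a function of $(U,V,\xi)$ for some constant $b'>0$. So $\zeta-b\xi-b'\eta$ is a function of each of these two triples. By independence, it is a function $\tau(U,V)$ of $(U,V)$ alone. For $P_{U,V}$-a.e.\ $(u,v)$ we thus have
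\[
q_X(u,y)+q_Y(v,z)=q_{X+Y}\bigl(u+v,\;by+b'z+\tau(u,v)\bigr)\quad\text{for a.e. }(y,z)\in\RL^2 .
\]
Applying $\partial_y\partial_z$ in the sense of distributions shows that the monotone function $q_{X+Y}(u+v,\cdot)$ is affine. Call its slope $\kappa(u+v)$. Then $q_X(u,\cdot)$ and $q_Y(v,\cdot)$ are affine, with slopes $b\kappa(u+v)$ and $b'\kappa(u+v)$. Hence $\kappa(W)$ is a.s.\ a function of $U$ and also a function of $V$, so it is constant. All three vectors therefore have Gaussian residuals.

Conversely, assume that they do, and set
\begin{equation}\label{eq:D}
D=m_X(U)+m_Y(V)-m_{X+Y}(W).
\end{equation}
Given $W$, the sum $D+\sigma_X\xi+\sigma_Y\eta$ has independent terms and is centered Gaussian with variance $\sigma_{X+Y}^2$. Dividing characteristic functions, we find that $D$ given $W$ is centered Gaussian, possibly degenerate, with variance $\sigma_{X+Y}^2-\sigma_X^2-\sigma_Y^2$. Therefore
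\[
R(X,Y)=N(D|W)=2\pi e\,(\sigma_{X+Y}^2-\sigma_X^2-\sigma_Y^2),
\]
which is equality in \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:main}
\begin{enumerate}
\item The hypotheses hold whenever $X$ and $Y$ have finite entropies and finite second moments. The theorem itself needs no moments, and no densities for $X^{n-1}$ or $Y^{n-1}$. For $n=1$ it is the EPI with its equality case; see \cite{GK} for the latter without moment assumptions.

\item Let $X$ and $Y$ be centered Gaussian with covariances $A$ and $B$. Then $X_n=\langle\alpha,U\rangle+\sigma_X\xi$ and $Y_n=\langle\beta,V\rangle+\sigma_Y\eta$, while $\Cov(U|W)=(A'^{-1}+B'^{-1})^{-1}$. So $R(X,Y)=2\pi e\Var(\langle\alpha-\beta,U\rangle|W)$ is $2\pi e$ times the last term of \eqref{eq:schur}. In particular, for $n\ge2$ none of the three coefficients on the right of \eqref{eq:main} can be increased.

\item The remainder measures a mismatch between the ways in which $X_n$ and $Y_n$ depend on the other coordinates. It may vanish although \eqref{eq:FGR} is strict. This happens when $X_n$ and $Y_n$ are non-Gaussian and independent of the other coordinates.

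\item The entropic Ky Fan inequality \cite[Remark 7]{FGR} improves as well. For $1\le k\le n$ let
\[
\B_k(X)=e^{\frac2kh(X_{n-k+1},\dots,X_n|X^{n-k})}=\prod_{j>n-k}\B(X^j)^{1/k}.
\]
Assume that the theorem applies to $(X^j,Y^j)$ for every $j>n-k$, and write $R_j=R(X^j,Y^j)$. Since the geometric mean is superadditive,
\[
\B_k(X+Y)\ge\prod_{j>n-k}\bigl(\B(X^j)+\B(Y^j)+R_j\bigr)^{1/k}\ge\B_k(X)+\B_k(Y)+\prod_{j>n-k}R_j^{1/k}.
\]
The first inequality is an identity for all nondegenerate Gaussian pairs. For $k=n$ it refines the $n$-dimensional EPI.

\item Let $0<\lambda<1$ and $S=\sqrt\lambda X+\sqrt{1-\lambda}\,Y$. Suppose that $X$, $Y$, $S$ and their first $n-1$ coordinates have finite entropies, and that $h(X^{n-1})=h(Y^{n-1})$. The EPI gives $h(S^{n-1})\ge h(X^{n-1})$, so \eqref{eq:main} yields
\[
e^{2h(S)}\ge\lambda e^{2h(X)}+(1-\lambda)e^{2h(Y)}+e^{2h(X^{n-1})}R\bigl(\sqrt\lambda X,\sqrt{1-\lambda}\,Y\bigr).
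\]
Without the last term, this is the entropic Bonnesen inequality \cite[Corollary 8]{FGR}.
\end{enumerate}
\end{remark}

We can now read off the extremizers of Theorem \ref{thm:FGR}.

\begin{corollary}[Equality in the entropic Bergstr\"om inequality]\label{cor:equality}
Under the assumptions of Theorem \ref{thm:main}, equality holds in \eqref{eq:FGR} if and only if $X$ and $Y$ have Gaussian residuals and $m_X(X^{n-1})+m_Y(Y^{n-1})$ is a.s.\ a function of $X^{n-1}+Y^{n-1}$.
\end{corollary}

\begin{proof}
Equality in \eqref{eq:FGR} forces both equality in \eqref{eq:main} and $R(X,Y)=0$. So the three vectors have Gaussian residuals, and the centered Gaussian variable $D$ in \eqref{eq:D} is zero. Conversely, under the stated conditions $X+Y$ has a Gaussian residual with $\sigma_{X+Y}^2=\sigma_X^2+\sigma_Y^2$.
\end{proof}

\section{Fisher information inequalities and concavity}\label{sec:fisher}

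Throughout this section $n\ge2$. For a random vector $S$ with a positive and sufficiently smooth density $f$, and for a fixed vector $v$, put
\[
I(S)=\E|\nabla\log f(S)|^2,\qquad I_v(S)=\E\langle\nabla\log f(S),v\rangle^2,\qquad J(S)=\E\|\nabla^2\log f(S)\|^2 .
\]
Stam's inequality \cite{Stam}, \cite[Theorem 16]{DCT} states that $e^{2h(S)}I(S)\ge2\pi e$ for a real random variable $S$ with finite Fisher information. It leads to an explicit form of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:explicit}
In the setting of Theorem \ref{thm:main}, let $X^{n-1}$ and $Y^{n-1}$ have positive $C^1$ densities. Let $v\in\RL^{n-1}\setminus\{0\}$ be such that $I_v(X^{n-1})$ and $I_v(Y^{n-1})$ are finite. Suppose that there are real numbers $a>b$ with
\[
q_X(u+tv,y)-q_X(u,y)\ge at,\qquad q_Y(u+tv,y)-q_Y(u,y)\le bt
\]
for all $u\in\RL^{n-1}$, $y\in\RL$ and $t>0$. Then
\begin{equation}\label{eq:explicit}
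\B(X+Y)-\B(X)-\B(Y)\ge R(X,Y)\ge\frac{2\pi e\,(a-b)^2}{I_v(X^{n-1})+I_v(Y^{n-1})}.
\end{equation}
\end{corollary}

\begin{proof}
We keep the notation $U,V,W,F$, and let $g_1,g_2$ be the densities of $U,V$. Write $U=U^\perp+\Lambda v$ with $U^\perp$ orthogonal to $v$. Given $(W,U^\perp)$, the density of $\Lambda$ is proportional to
\[
t\mapsto g_1(U^\perp+tv)\,g_2(W-U^\perp-tv).
\]
Let $\iota=\iota(W,U^\perp)$ be its Fisher information. The variables $\partial_v\log g_1(U)$ and $\partial_v\log g_2(V)$ are independent and centered, so
\[
\E\iota=\E\bigl(\partial_v\log g_1(U)-\partial_v\log g_2(V)\bigr)^2=I_v(U)+I_v(V).
\]
Conditioning further on $(\xi,\eta)$ does not change the law of $\Lambda$. It makes $F=\psi(\Lambda)$, where $\psi(t)-(a-b)t$ is nondecreasing by assumption. By \eqref{eq:cov}, Stam's inequality and Jensen's inequality,
\[
h(F|W,\xi,\eta)\ge h(F|W,U^\perp,\xi,\eta)\ge\log(a-b)+\frac12\E\log\frac{2\pi e}{\iota}\ge\frac12\log\frac{2\pi e\,(a-b)^2}{\E\iota}.\qedhere
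\]
\end{proof}

For Gaussian vectors with $\alpha\ne\beta$, both inequalities in \eqref{eq:explicit} are equalities for the choice $v=(A'^{-1}+B'^{-1})^{-1}(\alpha-\beta)$, $a=\langle\alpha,v\rangle$, $b=\langle\beta,v\rangle$.

We turn to concavity, beginning with a fact about matrices.

\begin{lemma}\label{lem:matrix}
Let $H=\left(\begin{smallmatrix}H'&r\\ r^T&c\end{smallmatrix}\right)$ be a bounded random positive definite $n\times n$ matrix, where $c$ is a scalar. Let $M$ be a deterministic symmetric matrix with
\[
\E\bigl[H'-c^{-1}rr^T\bigr]\preceq M\preceq\E H'.
\]
Then
\begin{equation}\label{eq:matrix}
\E\|H\|^2\ge\|M\|^2+(\E\tr H-\tr M)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the expectation of the $j$-th largest eigenvalue of $H$. Let $\mu_1\ge\dots\ge\mu_{n-1}$ be the eigenvalues of $M$, and put $\delta=\E\tr H-\tr M$. Fix $0\le i\le n-1$.

The sum of the $i$ largest eigenvalues is a convex and monotone function of a symmetric matrix. By Cauchy's interlacing theorem, its value at $H'$ is at most its value at $H$. The upper bound on $M$ therefore gives
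\begin{equation}\label{eq:top}
\mu_1+\dots+\mu_i\le\lambda_1+\dots+\lambda_i .
\end{equation}

The inverse of $H'-c^{-1}rr^T$ is the upper left block of $H^{-1}$. Interlacing for the positive definite matrix $H^{-1}$ shows that the $j$-th smallest eigenvalue of $H'-c^{-1}rr^T$ is at least the $j$-th smallest eigenvalue of $H$. The sum of the $n-1-i$ smallest eigenvalues is concave and monotone, so the lower bound on $M$ gives $\mu_{i+1}+\dots+\mu_{n-1}\ge\lambda_{i+2}+\dots+\lambda_n$. Equivalently,
\begin{equation}\label{eq:bottom}
\mu_1+\dots+\mu_i+\delta\le\lambda_1+\dots+\lambda_{i+1},
\end{equation}
with equality for $i=n-1$.

Together, \eqref{eq:top} and \eqref{eq:bottom} say that $(\mu_1,\dots,\mu_{n-1},\delta)$ is majorized by $(\lambda_1,\dots,\lambda_n)$. Since the sum of squares is Schur convex,
\[
\|M\|^2+\delta^2\le\sum_{j=1}^n\lambda_j^2\le\E\|H\|^2.\qedhere
\]
\end{proof}

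\begin{theorem}\label{thm:fisher}
Let $X$ be a log-concave random vector in $\RL^n$, let $Z$ be an independent standard Gaussian vector, and let $S=X+\sqrt tZ$ with $t>0$. Then
\begin{equation}\label{eq:fisher}
J(S)-J(S^{n-1})\ge\bigl(I(S)-I(S^{n-1})\bigr)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $e^{-\omega}$ and $e^{-\bar\omega}$ be the densities of $S$ and $S^{n-1}$, and put $H=\nabla^2\omega$ and $M=\nabla^2\bar\omega$. Both densities are smooth, positive and log-concave, and so they decay exponentially. Since
\[
H(x)=t^{-1}\mathrm{Id}-t^{-2}\Cov(X|S=x),
\]
we have $0\preceq H\preceq t^{-1}\mathrm{Id}$, and $\nabla\omega$ grows at most linearly. The same holds for $\bar\omega$. These bounds justify differentiation under the integral sign below, as well as the integrations by parts that give
\begin{equation}\label{eq:trace}
I(S)=\E\tr H(S),\qquad I(S^{n-1})=\E\tr M(S^{n-1}).
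\end{equation}

Write points of $\RL^n$ as $(u,y)$ with $y\in\RL$, and split $H$ into blocks as in Lemma \ref{lem:matrix}. Fix $u$, and let $\E_u$ be the expectation under the probability measure proportional to $e^{-\omega(u,y)}dy$. Differentiating $\bar\omega(u)=-\log\int e^{-\omega(u,y)}dy$ twice, we obtain
\begin{equation}\label{eq:marginal}
M(u)=\E_uH'-\Cov_u(\nabla_u\omega).
\end{equation}

Assume for the moment that $H$ is positive definite everywhere. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that $\Var_u(g)\le\E_u[(g')^2/c]$ for every $C^1$ function $g$ of $y$ with finite variance, where $c=\partial_y^2\omega$. We apply it to $g=\langle\nabla_u\omega,v\rangle$, for which $g'=\langle r,v\rangle$. As $v\in\RL^{n-1}$ is arbitrary,
\[
0\preceq\Cov_u(\nabla_u\omega)\preceq\E_u\bigl[c^{-1}rr^T\bigr].
\]
By \eqref{eq:marginal}, Lemma \ref{lem:matrix} applies and yields
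\begin{equation}\label{eq:pointwise}
\E_u\|H\|^2-\|M(u)\|^2\ge\bigl(\E_u\tr H-\tr M(u)\bigr)^2 .
\end{equation}
If $H$ is only positive semidefinite, we apply this argument to $\omega(x)+\varepsilon|x|^2/2$ and let $\varepsilon\to0$ with $u$ fixed. All terms in \eqref{eq:marginal} and \eqref{eq:pointwise} converge by dominated convergence, so \eqref{eq:pointwise} holds in general.

Finally, we integrate \eqref{eq:pointwise} against the law of $S^{n-1}$. Jensen's inequality and \eqref{eq:trace} give \eqref{eq:fisher}.
\end{proof}

\begin{theorem}[Concavity of the Bergstr\"om ratio]\label{thm:concave}
Let $X$ be a log-concave random vector in $\RL^n$, and let $Z$ be an independent Gaussian vector with any nonsingular covariance. Then the maps
\[
t\mapsto\B(X+\sqrt tZ)\qquad\text{and}\qquad\lambda\mapsto\B\bigl(\sqrt\lambda X+\sqrt{1-\lambda}\,Z\bigr)
\]
are concave on $[0,\infty)$ and on $[0,1]$ respectively.
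\end{theorem}

\begin{proof}
The functional $\B$ is translation invariant, and $\B(LS)=L_{nn}^2\B(S)$ for every invertible lower triangular matrix $L$. Using the Cholesky factorization of the covariance of $Z$, we may therefore assume that $Z$ is standard.

Let $S=X+\sqrt tZ$ and $\phi(t)=\B(S)=e^{2h(S)-2h(S^{n-1})}$. For $t>0$, de Bruijn's identity and its second order version \cite{Costa,Villani} read
\[
\frac{d}{dt}h(S)=\frac12I(S),\qquad\frac{d}{dt}I(S)=-J(S).
\]
They apply equally to $S^{n-1}=X^{n-1}+\sqrt tZ^{n-1}$. Hence, by Theorem \ref{thm:fisher},
\[
\frac{\phi''(t)}{\phi(t)}=\bigl(I(S)-I(S^{n-1})\bigr)^2-\bigl(J(S)-J(S^{n-1})\bigr)\le0 .
\]
For $0<\lambda\le1$ the second map equals $\lambda\,\phi\bigl((1-\lambda)/\lambda\bigr)$. This is concave, because the perspective $(s,t)\mapsto s\phi(t/s)$ of a concave function is concave. Both maps are continuous at the endpoints by \eqref{eq:cont}.
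\end{proof}

\begin{remark}
Let $X$ and $Z$ be as in Theorem \ref{thm:concave}.
\begin{enumerate}
\item Marginals of $X$ are log-concave, and a geometric mean of positive concave functions is concave. So the theorem also holds for $\B_k$, for every $1\le k\le n$; the factor $j=1$ is covered by Theorem \ref{thm:costa}. In particular, $e^{2h(X+\sqrt tZ)}$ is a product of $n$ concave functions of $t$, namely the successive conditional entropy powers. This refines Costa's theorem for log-concave vectors.

\item If $X^{n-1}$ has the same law as $Z^{n-1}$, the first $n-1$ coordinates of $\sqrt\lambda X+\sqrt{1-\lambda}\,Z$ have constant entropy. Then $\lambda\mapsto e^{2h(\sqrt\lambda X+\sqrt{1-\lambda}Z)}$ is concave, with no factor $1/n$ in the exponent. This is a concavity version of the entropic Bonnesen inequality.

\item The Gaussian vector cannot be replaced by an arbitrary log-concave one. By \cite[Theorem 1.1]{Luo}, there are i.i.d.\ log-concave real variables $X_n,Y_n$ for which $h(\sqrt\lambda X_n+\sqrt{1-\lambda}\,Y_n)$ is not concave in $\lambda$. If the other coordinates are independent Gaussians, then \eqref{eq:map} is not even log-concave.
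\end{enumerate}
\end{remark}

Theorem \ref{thm:costa} needs no convexity assumption. Its conditional version does, even when the conditioning vector is Gaussian.

\begin{proposition}\label{prop:counter}
Let $n\ge2$ and let $Z$ be a standard Gaussian vector in $\RL^n$. There is an independent random vector $X$, with a smooth positive density and with $X^{n-1}$ Gaussian, for which neither map in Theorem \ref{thm:concave} is concave.
\end{proposition}

\begin{proof}
Let $U$ be a standard Gaussian vector in $\RL^{n-1}$ independent of $Z$, and let $\Theta$ be the sign of $U_1$. For $\ell,s>0$ put $U(s)=U+\sqrt sZ^{n-1}$ and
\[
\phi_\ell(s)=\B\bigl((U,\ell\Theta)+\sqrt sZ\bigr)=2\pi es\,\exp\Bigl(2I\bigl(\Theta;\ell\Theta+\sqrt sZ_n\,\big|\,U(s)\bigr)\Bigr),
\]
where we used \eqref{eq:hI}. Let $\mathsf H(s)$ be the discrete conditional entropy of $\Theta$ given $U(s)$. As $\ell\to\infty$, the sign of $\ell\Theta+\sqrt sZ_n$ equals $\Theta$ with probability tending to one. By Fano's inequality,
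\[
\phi_\ell(s)\longrightarrow\phi_\infty(s):=2\pi es\,e^{2\mathsf H(s)}.
\]
Fano's inequality also gives $\mathsf H(s)\to0$ as $s\to0$, whereas $\mathsf H(1)>0$. Thus $\phi_\infty(s)/s$ is not nonincreasing, and so the positive function $\phi_\infty$ is not concave on $(0,\infty)$.

Pointwise limits preserve concavity. Hence some $\phi_\ell$ fails to be concave on $(s_0,\infty)$ for some $s_0>0$. Take $X=(U,\ell\Theta)+\sqrt{s_0}\,\tilde Z$, where $\tilde Z$ is a standard Gaussian vector independent of $(U,Z)$. Then $\B(X+\sqrt tZ)=\phi_\ell(s_0+t)$ is not concave. If the second map, say $f$, were concave, then so would be $\B(X+\sqrt tZ)=(1+t)f\bigl(1/(1+t)\bigr)$.
\end{proof}

\appendix
\section{Some facts about differential entropy}

We collect the elementary facts used above. For the identity \eqref{eq:hI}, Fano's inequality and the data processing inequality on general spaces, we refer to \cite{PW}.

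\medskip
\emph{Monotone changes of variables.} Let $F$ be a real random variable with density $p$, and let $\psi$ be nondecreasing on an interval that contains $F$ a.s. If $\psi(F)$ has a density $\tilde p$, then
\begin{equation}\label{eq:cov}
\tilde p(\psi(F))\,\psi'(F)=p(F)\quad\text{a.s.}
\end{equation}
Consequently $h(\psi(F))=h(F)+\E\log\psi'(F)$ whenever $h(F)$ is finite and either side is defined. The function $\psi$ need not be absolutely continuous.

To see this, let $P$ and $\tilde P$ be the two distribution functions. We have
\[
\{\psi(F)<\psi(x)\}\subset\{F\le x\}\subset\{\psi(F)\le\psi(x)\},
\]
and $\psi(F)$ has no atoms, so $\tilde P\circ\psi=P$. Outside Lebesgue null sets, $\psi$ is differentiable, $P'=p$ and $\tilde P'=\tilde p$. Both $F$ and $\psi(F)$ avoid these null sets a.s., and the chain rule gives \eqref{eq:cov}.

\medskip
\emph{Randomized ranks.} Let $\Lambda$ be a random variable in $[-\infty,\infty]$, and let $\theta$ be an independent uniform variable on $(0,1)$. With $P^-(x)=\PP(\Lambda<x)$ and $P^+(x)=\PP(\Lambda\le x)$,
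\begin{equation}\label{eq:rank}
(1-\theta)P^-(\Lambda)+\theta P^+(\Lambda)\quad\text{is uniform on }(0,1).
\end{equation}
See \cite{Ruschendorf} for real $\Lambda$; the general case follows by passing to $\arctan\Lambda$.

\medskip
\emph{Continuity.} If $X$ and $Y$ are independent log-concave vectors in $\RL^d$, then
\begin{equation}\label{eq:cont}
\lim_{s\to0}h(X+sY)=h(X).
\end{equation}
Indeed, the density $f$ of $X$ is continuous almost everywhere. For $c>0$ small enough we have $f(x)\le Ce^{-c|x|}$ and $\E e^{c|Y|}<\infty$. The density $\E f(x-sY)$ of $X+sY$ therefore converges to $f(x)$ almost everywhere, and for $|s|\le1$ it is at most $C'e^{-c|x|}$. Since $|z\log z|/\sqrt z$ is bounded on $(0,C']$, dominated convergence gives \eqref{eq:cont}.

\end{document}
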